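# Quasi-optimality of incomplete Cholesky factorization with nested orthogonal dropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the preconditioner produced by incomplete Cholesky factorization with orthogonal dropping to the best preconditioner built on the same kept subspaces. The matrix $A$ is any symmetric positive definite matrix of order $N$ with $n\times n$ blocks. The dropping is assumed to be nested, as it is for the usual semiseparable patterns, but nothing is assumed about its accuracy. If some preconditioner on the kept subspaces has condition number at most $K$, then the factorization yields eigenvalues between $n^{-\alpha/(1+\alpha)}$ and $n^{\alpha}$, up to factors depending only on $K$, where $\alpha=\frac2\pi\arcsin\frac{K-1}{K+1}$. Both exponents are attained for every $K>1$, already by matrices with $\kappa(A)\le K$. If the kept subspaces have dimension at most $r$, the loss is at most a power of $\log n$, and this power must grow linearly with $r$. Without nestedness the loss may be exponential in $n$. We also show that a two-level correction achieves condition number at most $K^2$ for every $n$. For blocks of order about $r$, it requires $O(rN^2)$ operations and $O(r^{1/2}N^{3/2})$ storage.

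**Key words.** incomplete Cholesky, orthogonal dropping, conditioning analysis, quasi-optimality, semiseparable matrices, preconditioner

**AMS subject classifications.** 65F08, 65F35, 15A60

## 1. Introduction

We consider the preconditioning of a symmetric positive definite (SPD) $N\times N$ system

$$
Au=b \tag{1.1}
$$

by $B=R^TR$, where $R$ is an incomplete Cholesky factor whose off-diagonal part is compressed during the elimination. In the methods of Gu, Li, and Vassilevski [4] and of Xia and Gu [15], each dropped component is orthogonal to the one kept. This rules out breakdown, however crude the approximations are. It is natural to ask whether it also guarantees anything about the quality of $B$.

Napov [11] bounds the condition number $\kappa(B^{-1}A)$ by $\prod_k(1+\gamma_k)/(1-\gamma_k)$, where $\gamma_k$ measures the accuracy of the $k$th approximation. He obtains a better, sharp bound when each row is modified only once. The later analyses of related methods in [16, 14, 8] are also stated in terms of the compression accuracy. If the $\gamma_k$ do not decrease with the number of steps, the bounds of [11] grow exponentially. Moreover, Counterexample 3.1 of [11] exhibits a $3\times3$ matrix with $\kappa(A)=7$ for which the factorization *increases* the condition number, to about $8.61$.

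That example raises two questions. How much harm can orthogonal dropping do? More generally, how far can $B$ be from the best preconditioner in its own data-sparse format? An answer to the second question plays the role that Céa's lemma has for Galerkin methods: it separates the quality of the kept subspaces from the stability of the procedure that uses them.

We answer both questions for nested dropping, in which a direction that has been dropped is never used again. Let $A$ have $n\times n$ blocks, and suppose that some preconditioner compatible with the kept subspaces gives a condition number at most $K$. The identity is always compatible, so one may always take $K=\kappa(A)$. Set

$$
\rho=\frac{K-1}{K+1},\qquad \alpha=\frac2\pi\arcsin\rho . \tag{1.2}
$$

Our main result is that, for fixed $K>1$, the worst case of $\kappa(B^{-1}A)$ is of exact order

$$
n^{\alpha+\alpha/(1+\alpha)} . \tag{1.3}
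$$

The exponent is about $0.06$ for $K=1.1$ and $0.39$ for $K=2$, and it is always below $3/2$.

Three further results complete the picture. If the kept subspaces have fixed dimension $r$, the worst case lies between constant multiples of $(\log n)^{2r}$ and $(\log n)^{4r+2}$. If the dropping is orthogonal but not nested, the condition number may be exponential in $n$, even for rank one and $\kappa(A)$ close to $1$. Finally, no postprocessing of the factor can remove the polynomial loss, but a two-level correction that reads $A$ once more does.

Earlier optimality results concern other formats or other measures. Block Jacobi is within a factor $n$ of the best block-diagonal preconditioner [2]. Sparse inverse Cholesky factors are optimal for Kaporin's condition number [7, 6], which averages over the spectrum. Quasi-optimal hierarchically semiseparable approximation in the Frobenius norm is studied in [1].

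The closest work mathematically concerns polynomials orthogonal on the unit circle for a weight bounded above and below. This corresponds to Toeplitz matrices with a sliding window as the kept subspace. Upper and lower power bounds with different exponents are given by Denisov [3], who credits the upper-bound argument to Nazarov. Our identity (3.3) is an analogue of the Wronskian relation for such polynomials [13], and the use of sector-valued analytic functions goes back to Helson and Szegő [5]. The main new ingredient is Lemma 3.1, which attaches a triangular sectorial matrix to any nested factorization.

Section 2 describes the factorization and the compatible preconditioners. The bounds and their sharpness are proved in section 3. The two-level correction is given in section 4, and section 5 contains concluding remarks.

**Notation.** $A_{i:k,j:m}$ is the submatrix formed by block rows $i,\dots,k$ and block columns $j,\dots,m$. The $k$th block column of the identity is $E_k$, its range is $\mathcal E_k$, and $\mathcal P_k=\mathcal E_1\oplus\dots\oplus\mathcal E_k$, with $\mathcal P_0=\{0\}$. Vectors in $\mathcal P_k$ are identified with their first $k$ blocks. We write $\|x\|_A^2=x^TAx$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. For a matrix with positive eigenvalues, $\kappa=\lambda_{\max}/\lambda_{\min}$. Throughout, $n\ge2$, $K>1$, and arithmetic is exact.

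## 2. Factorization algorithm

### 2.1. General setting

An approximation $\widetilde C$ of a matrix $C$ satisfies the orthogonality condition $\widetilde C^T(C-\widetilde C)=O$ if and only if $\widetilde C=\Pi C$ for an orthogonal projector $\Pi$. With one approximation per block row, the algorithm of [11] therefore reads as follows.

**Algorithm 2.1.** For $k=1,\dots,n$, with lines 2 and 3 omitted when $k=n$:

1. Compute an upper triangular $R_{k,k}$ such that $R_{k,k}^TR_{k,k}=A_{k,k}-R_{1:k-1,k}^TR_{1:k-1,k}$.
2. Set $R_{k,k+1:n}=R_{k,k}^{-T}\,(A_{k,k+1:n}-R_{1:k-1,k}^TR_{1:k-1,k+1:n})$.
3. Choose an orthogonal projector $\Pi_k$ and replace $R_{1:k,k+1:n}$ by $\Pi_kR_{1:k,k+1:n}$.

We call the dropping *nested* if

$$
\operatorname{range}\Pi_k\subseteq\operatorname{range}\operatorname{diag}(\Pi_{k-1},I),\qquad k=2,\dots,n-1. \tag{2.1}
$$

### 2.2. Relation to existing methods

A truncated SVD or a truncated QR factorization with column pivoting keeps a subspace of the range of the matrix it compresses. Condition (2.1) therefore holds for the sequentially semiseparable (SSS) pattern, in which the whole off-diagonal part is compressed at each step.

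In the hierarchically semiseparable (HSS) and one-level patterns of [11], the computed rows are grouped into clusters, each with its own projector. A step acts on a new block row or merges some clusters. In the second case it selects a subspace of the direct sum of their previous ranges. The block-diagonal matrix of the current projectors thus satisfies (2.1). Several such steps between two row computations have decreasing ranges, so they amount to the last projector alone. All three patterns are hence covered. As in [11], dropping inside the diagonal part $R_{1:k,1:k}$ is not.

### 2.3. Kept subspaces

Let $Z=R^{-1}$ have block columns $Z_k$. Define the *kept subspaces* $\mathcal W_k$, and the spaces $\mathcal V_k$, by

$$
\mathcal W_0=\{0\},\qquad \mathcal W_k=(Z_1\ \cdots\ Z_k)\operatorname{range}\Pi_k,\qquad \mathcal V_k=\mathcal W_{k-1}\oplus\mathcal E_k .
$$

Let $\mathcal Z_k$ be the $A$-orthogonal complement of $\mathcal W_{k-1}$ in $\mathcal V_k$.

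**Lemma 2.2.** *With nested dropping, Algorithm 2.1 does not break down, $\mathcal W_k\subseteq\mathcal V_k$, and $Z_k$ is an $A$-orthonormal basis of $\mathcal Z_k$. Conversely, every sequence of subspaces with $\mathcal W_0=\{0\}$ and $\mathcal W_k\subseteq\mathcal W_{k-1}\oplus\mathcal E_k$ arises from a nested dropping.*

*Proof.* The columns $Z_1,\dots,Z_k$ depend only on $R_{1:k,1:k}$, which is final after line 1 of step $k$. Let $U_k$ be an orthonormal basis of $\operatorname{range}\Pi_k$, and set $W_k=(Z_1\cdots Z_k)U_k$. We show by induction that, after step $k$,

$$
W_k^TAW_k=I,\qquad R_{1:k,j}=U_kW_k^TAE_j\quad(j>k). \tag{2.2}
$$

Assume (2.2) for $k-1$. The right-hand side of line 1 is then the $A$-Gram matrix of $(I-W_{k-1}W_{k-1}^TA)E_k$. This matrix has full column rank, so line 1 succeeds. From $ZR=I$ we get

$$
Z_kR_{k,k}=(I-W_{k-1}W_{k-1}^TA)E_k .
$$

Hence $Z_k$ is an $A$-orthonormal basis of $\mathcal Z_k$, and line 2 gives $R_{k,j}=Z_k^TAE_j$.

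Put $\widehat U=\operatorname{diag}(U_{k-1},I)$ and $\widehat W=(W_{k-1}\ Z_k)$. The latter is an $A$-orthonormal basis of $\mathcal V_k$. Before line 3 we have

$$
R_{1:k,j}=\widehat U\widehat W^TAE_j\qquad(j>k). \tag{2.3}
$$

Condition (2.1) says that $U_k=\widehat UG$ for some $G$ with orthonormal columns. Then $W_k=\widehat WG$, and (2.2) follows. Any subspace of $\mathcal V_k$ is obtained by a suitable $G$, which proves the converse. ∎

Consequently $B^{-1}A=\sum_kZ_kZ_k^TA$ is the sum of the $A$-orthogonal projectors onto the spaces $\mathcal Z_k$. Every vector has a unique decomposition

$$
x=\sum_{k=1}^nz_k,\quad z_k\in\mathcal Z_k,\qquad\text{and}\qquad x^TBx=\sum_{k=1}^n\|z_k\|_A^2 . \tag{2.4}
$$

In particular, $\lambda_{\min}(B^{-1}A)\le1\le\lambda_{\max}(B^{-1}A)$.

### 2.4. Compatible preconditioners

An SPD matrix $M$ is *compatible* with the kept subspaces if

$$
\operatorname{range}\,(M^{-1})_{1:k,k+1:n}\subseteq\mathcal W_k,\qquad k=1,\dots,n-1. \tag{2.5}
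$$

In other words, $M^{-1}$ is an SSS matrix whose off-diagonal column spaces are prescribed and whose other parameters are free.

Every block-diagonal SPD matrix is compatible. So is $B$. Indeed, the spaces

$$
\mathcal F_k=\mathcal W_k\oplus\mathcal E_{k+1}\oplus\dots\oplus\mathcal E_n
$$

decrease with $k$, so that $\mathcal Z_j\subseteq\mathcal F_k$ for $j>k$. Only these $j$ contribute to the block (2.5) of $B^{-1}=\sum_jZ_jZ_j^T$.

## 3. Analysis

### 3.1. Preliminaries

In sections 3.1–3.3 the dropping is nested, $M$ is compatible, and $\kappa(M^{-1}A)\le K$. We write $\langle x,y\rangle=x^*My$ and $|x|^2=\langle x,x\rangle$, and orthogonality refers to this inner product. After scaling $M$,

$$
T:=M^{-1}A=I+\Delta ,
$$

where $\Delta$ is self-adjoint with norm at most $\rho$. Note that $\|x\|_A^2=\langle x,Tx\rangle$.

Let $\mathcal Q_k$ be the orthogonal complement of $\mathcal W_k$ in $\mathcal P_k$. The matrix in (2.5) has the same range as $M_{1:k,1:k}^{-1}M_{1:k,k+1:n}$. Compatibility thus means that the orthogonal projection onto $\mathcal P_k$ maps $\mathcal F_k$ into $\mathcal W_k$. Counting dimensions gives $\mathcal F_k=\mathcal Q_k^\perp$. Hence both $\mathcal Q_k$ and $\mathcal P_k$ increase with $k$, and

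$$
\mathbb R^N=\mathcal Q_k\oplus\mathcal W_k\oplus\mathcal P_k^\perp,\qquad \mathcal V_k=\mathcal P_k\cap\mathcal Q_{k-1}^\perp , \tag{3.1}
$$

the sum being orthogonal.

Fix $x=\sum z_k$ as in (2.4), and let $\mu_k=\|z_k\|_A^2$. Since $Tz_k\perp\mathcal W_{k-1}$, we can write

$$
Tz_k=p_k+q_k,\qquad p_k\in\mathcal P_{k-1}^\perp,\quad q_k\in\mathcal Q_{k-1}.
$$

By (3.1),

$$
\langle z_j,p_k\rangle=0\quad(j<k),\qquad \langle q_j,z_k\rangle=\langle q_j,p_k\rangle=0\quad(j\le k). \tag{3.2}
$$

Set $d_k=p_k-q_k$, and define a real $n\times n$ matrix $Y$ by

$$
Y_{jk}=2\langle z_j-q_j,p_k\rangle-\delta_{jk}\mu_k .
$$

**Lemma 3.1.** *The matrix $Y$ is lower triangular, with $Y_{kk}=\mu_k$. For $c\in\mathbb C^n$, the vectors $z=\sum c_kz_k$ and $d=\sum c_kd_k$ satisfy*

$$
\operatorname{Re}\langle z,d\rangle=\sum_k|c_k|^2\mu_k, \tag{3.3}
$$

$$
c^*Yc=\tfrac12\bigl(|d|^2+|z|^2-|\Delta z|^2\bigr)-i\operatorname{Im}\langle\Delta z,d\rangle . \tag{3.4}
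$$

*In particular, $c^*Yc$ lies in the closed sector $|\arg w|\le\alpha\pi/2$.*

*Proof.* The first statement follows from (3.2). Next, we claim that

$$
\langle z_j,p_k\rangle-\langle q_j,z_k\rangle=\delta_{jk}\mu_k .
$$

For $j<k$ both terms vanish. For $j>k$ both equal $\langle z_j,Tz_k\rangle$. For $j=k$ they equal $\mu_k$ and $0$.

Put $p=\sum c_kp_k=(Tz+d)/2$, $q=\sum c_kq_k=(Tz-d)/2$, and $\mu=\sum|c_k|^2\mu_k$. The claim gives $\mu=\langle z,p\rangle-\langle q,z\rangle=\operatorname{Re}\langle z,d\rangle$, which is (3.3). Further,

$$
2\langle z,p\rangle-\mu=\langle z,Tz\rangle+i\operatorname{Im}\langle z,d\rangle,\qquad
2\langle q,p\rangle=\tfrac12\bigl(|Tz|^2-|d|^2\bigr)+i\operatorname{Im}\langle Tz,d\rangle .
$$

Subtracting, and using $2T-T^2=I-\Delta^2$, gives (3.4).

The real part of (3.4) is at least $\sqrt{1-\rho^2}\,|z||d|$, and the imaginary part is at most $\rho|z||d|$ in modulus. Since $\rho=\sin(\alpha\pi/2)$, the last statement follows. ∎

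The next lemma is the source of the exponent $\alpha$.

**Lemma 3.2.** *Let $Y$ be a real lower triangular $m\times m$ matrix such that $c^*Yc$ lies in the sector $|\arg w|\le\alpha\pi/2$ for all $c\in\mathbb C^m$, where $0<\alpha<1$. Then*

$$
\sum_{j,k}Y_{jk}\le6m^\alpha\operatorname{tr}Y .
$$

*Proof.* Let $f(\zeta)=\sum_{j\ge k}Y_{jk}\zeta^{j-k}$. Then $f(0)=\operatorname{tr}Y$, and we have to bound $f(1)$. We may assume that $f$ is not constant.

For $|\zeta|=1$ we have $f(\zeta)=c^*Yc$ with $c_k=\zeta^{-k}$. The sector is convex, so $f$ maps the open unit disk into its interior. Thus $f^{1/\alpha}$ has positive real part, and Schwarz's lemma gives

$$
|f(\zeta)|\le f(0)\Bigl(\frac{1+|\zeta|}{1-|\zeta|}\Bigr)^\alpha .
$$

Since $\deg f\le m-1$, the maximum principle applied to $f(\zeta)/\zeta^{m-1}$ on $|\zeta|\ge1-1/m$ yields

$$
|f(1)|\le(1-1/m)^{-(m-1)}(2m)^\alpha f(0)\le6m^\alpha f(0).\qquad∎
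$$

### 3.2. Main theorem

**Theorem 3.3 (main theorem).** *Let $A$ be SPD with $n\times n$ blocks, and let $B=R^TR$ be produced by Algorithm 2.1 with nested dropping. Suppose that $\kappa(M^{-1}A)\le K$ for some compatible $M$, and let $\rho,\alpha$ be given by (1.2). Then*

$$
\lambda_{\max}(B^{-1}A)\le\frac{12\,n^\alpha}{1-\rho},\qquad
\lambda_{\min}(B^{-1}A)\ge\frac{(1-\rho)^{3/2}}{118\,n^{\alpha/(1+\alpha)}} . \tag{3.5}
$$

*In particular, $\kappa(B^{-1}A)\le1416\,K^{5/2}\,n^{\alpha+\alpha/(1+\alpha)}$.*

*Proof.* Let $x^TBx=\sum\mu_k=1$. We must bound $\|x\|_A^2$ from both sides.

For an interval $I$ of indices, let $z_I,d_I,\mu_I$ denote the sums of $z_k,d_k,\mu_k$ over $I$. Apply (3.4) to the indicator vector of $I$, and Lemma 3.2 to the corresponding principal submatrix of $Y$. This gives

$$
\tfrac12\bigl(|d_I|^2+|z_I|^2-|\Delta z_I|^2\bigr)=\sum_{j,k\in I}Y_{jk}\le6(\#I)^\alpha\mu_I . \tag{3.6}
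$$

For $I=[1,n]$ we have $z_I=x$ and $|x|^2-|\Delta x|^2\ge(1-\rho)\|x\|_A^2$. This proves the bound on $\lambda_{\max}$.

For the lower bound we may assume that $\|x\|_A\le1$. Put

$$
x_k=z_{[1,k]},\qquad h=\max_k|d_{[1,k]}|,\qquad \xi=|x|\,h .
$$

By (3.3), $\langle x,d_{[1,n]}\rangle=1$, and hence $\xi\ge1$. We first bound the partial sums $x_k$ in terms of $\xi$, and then bound $h$ in terms of the partial sums.

For $i\le k<j$, (3.2) gives $\langle z_j,d_i\rangle=\langle z_j,Tz_i\rangle$. Together with (3.3), this yields

$$
\langle x,d_{[1,k]}\rangle=\mu_{[1,k]}+\langle x-x_k,Tx_k\rangle .
$$

Therefore $\|x_k\|_A^2\le1+\xi+\|x_k\|_A$, which implies $\|x_k\|_A^2\le3+2\xi\le5\xi$. Hence

$$
X:=\max_k|x_k|\le\sqrt{5\xi/(1-\rho)} . \tag{3.7}
$$

Now let $\nu=n^{\alpha/(1+\alpha)}$ and $m=\lceil n^{1/(1+\alpha)}\rceil$. Fix $k$, and split $[1,k]$ into consecutive intervals $I_1,\dots,I_J$ of length at most $m$, with $J\le2\nu$. Since $6m^\alpha\le12\nu$, (3.6) shows that the entries in the diagonal blocks $I_a\times I_a$ of $Y$ sum to at most $12\nu$. It also shows that

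$$
\sum_a|d_{I_a}|^2\le24\nu,\qquad\text{so that}\qquad\sum_a|d_{I_a}|\le7\nu .
$$

To treat the remaining entries, compare the skew-symmetric parts in (3.4). As $Y$ is lower triangular, we obtain

$$
Y_{ji}=\langle\Delta z_i,d_j\rangle-\langle\Delta z_j,d_i\rangle\qquad(j>i).
$$

The entries in the blocks $I_a\times I_b$ with $a>b$ therefore sum to

$$
\sum_a\Bigl\langle\Delta\Bigl(\sum_{b<a}z_{I_b}-\sum_{b>a}z_{I_b}\Bigr),\,d_{I_a}\Bigr\rangle\le3X\cdot7\nu .
$$

The equality in (3.6), for $I=[1,k]$, now gives $|d_{[1,k]}|^2\le(24+42X)\nu$. By (3.7) and $\xi\ge1$,

$$
h^2\le118\,\nu\sqrt{\xi/(1-\rho)} .
$$

Finally,

$$
\|x\|_A^2\ge(1-\rho)\frac{\xi^2}{h^2}\ge\frac{(1-\rho)^{3/2}}{118\,\nu}.
$$

The bound on $\kappa$ follows from $1/(1-\rho)\le K$. ∎

### 3.3. Low-rank bound

For kept subspaces of small dimension the loss is much smaller. Below, $r$ bounds $\dim\mathcal W_k$. For the SSS pattern this is the approximation rank. For the other patterns it is the sum of the ranks of the current clusters.

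The proof combines the logarithmic bound for triangular truncation [9] with an expansion in the spirit of [3], which terminates here after $r$ terms.

**Theorem 3.4 (low-rank bound).** *In addition to the assumptions of Theorem 3.3, let $\dim\mathcal W_k\le r$ for all $k$. Put $L=\lceil\log_2n\rceil$ and $\Theta=K^r(1+2\rho L)^r$. Then*

$$
\lambda_{\max}(B^{-1}A)\le K\Theta^2,\qquad
\lambda_{\min}(B^{-1}A)\ge\frac1{K^2(1+2L)^2\Theta^2}.
$$

*In particular, $\kappa(B^{-1}A)\le K^{4r+3}(1+2L)^{4r+2}$.*

*Proof.* We regard matrices with $n$ columns as maps from Euclidean $\mathbb R^n$ to $(\mathbb R^N,|\cdot|)$.

Projecting the $k$th column onto $\mathcal P_{k-1}$, for every $k$, increases the norm of such a matrix by a factor of at most $L$. Indeed, in an orthonormal basis adapted to the spaces $\mathcal P_k$, this operation extracts a strictly block triangular part. Recursive bisection splits that part into $L$ terms, each a direct sum of submatrices of the original matrix.

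The same bound holds for the spaces $\mathcal Q_{k-1}$. Let $\Omega_k$ be the orthogonal projector onto $\mathcal W_{k-1}$, which is the difference of the two projectors just considered. Applying $\Omega_k$ to the $k$th column, for every $k$, thus costs a factor of at most $2L$.

Let $x^TBx=1$, and let $g_k$ be the component of $z_k$ orthogonal to $\mathcal P_{k-1}$. The $g_k$ are mutually orthogonal, and $\sum|g_k|^2\le\sum|z_k|^2\le1/(1-\rho)$. By (3.1), $z_k-g_k\in\mathcal W_{k-1}$. Hence $\Omega_kTz_k=0$ gives

$$
z_k=g_k-(I+\Delta_k)^{-1}\Omega_k\Delta g_k,
$$

where $\Delta_k$ is the compression of $\Delta$ to $\mathcal W_{k-1}$.

Let $\chi$ be the characteristic polynomial of $\Delta_k$. By the Cayley–Hamilton theorem, $(I+\Delta_k)^{-1}$ is the value at $\Delta_k$ of the polynomial

$$
\frac{\chi(-1)-\chi(s)}{(1+s)\,\chi(-1)} .
$$

The moduli of the coefficients of $\chi$ sum to at most $(1+\rho)^r$, and $|\chi(-1)|\ge(1-\rho)^r$. Each coefficient of the displayed polynomial is therefore at most $K^r$ in modulus. It follows that

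$$
z_k=\sum_{j=0}^ra_{kj}(\Omega_k\Delta)^jg_k,\qquad|a_{kj}|\le K^r .
$$

Let $\widehat Z$ have columns $z_k/|g_k|$, with a zero column if $g_k=0$. The matrix with columns $g_k/|g_k|$ has norm at most $1$, so

$$
\|\widehat Z\|\le K^r\sum_{j=0}^r(2\rho L)^j\le\Theta .
$$

Multiplying $\widehat Z$ by the vector $(|g_k|)_k$ gives $|x|^2\le\Theta^2/(1-\rho)$, which proves the upper bound.

The columns $q_k/|g_k|$ are obtained from those of $T\widehat Z$ by projection onto $\mathcal Q_{k-1}$, and $d_k=Tz_k-2q_k$. Hence

$$
|d_{[1,n]}|\le\frac{(1+2L)(1+\rho)\,\Theta}{\sqrt{1-\rho}} .
$$

The lower bound now follows from $\langle x,d_{[1,n]}\rangle=1$ and $\|x\|_A^2\ge(1-\rho)|x|^2$. ∎

### 3.4. Sharpness

We show next that both exponents in (3.5) are attained with $M=I$. The examples are obtained by reading section 3.1 backwards: we construct vectors satisfying (3.2) and let them define the subspaces.

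Put $t=\tan(\alpha\pi/2)=\rho/\sqrt{1-\rho^2}$. For real $\mu$ and complex $G,F$ with $\operatorname{Re}G>0$, define

$$
\sigma(\mu,G,F)=2\operatorname{Re}F-(1-t^2)\operatorname{Re}G-\frac{\mu^2+(\operatorname{Im}G)^2+t^{-2}(\operatorname{Im}F)^2}{\operatorname{Re}G}.
$$

This function is concave and positively homogeneous, hence superadditive. Also, $\sigma(1,1,1)=t^2>0$. Integrals below are over the unit circle with normalized measure.

**Lemma 3.5.** *Let $G,F$ be bounded analytic functions in the unit disk, real on the real axis, with $G(0)=F(0)=\mu$. Suppose that, almost everywhere on the circle, $\operatorname{Re}G$ is bounded below by a positive constant and $\sigma(\mu,G,F)\ge0$.*

*Then there are an SPD matrix $A$, with $n$ diagonal blocks of order at most $2$ and $\kappa(A)\le K$, and a nested dropping with the following property. For all real $c_2,\dots,c_n$, some vector $x$ satisfies*

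$$
x^TAx=\int\operatorname{Re}G\,\Bigl|\sum_kc_k\zeta^k\Bigr|^2,\qquad x^TBx=\mu\sum_kc_k^2 . \tag{3.8}
$$

*Proof.* Consider the real Hilbert space of square integrable $\mathbb C^3$-valued functions on the circle with $f(\bar\zeta)=\overline{f(\zeta)}$. Let $T$ be multiplication by

$$
\begin{pmatrix}1&t&0\\t&1+2t^2&0\\0&0&1\end{pmatrix},
$$

whose eigenvalues are $1$ and $1/(1\pm\rho)$. With $S=\operatorname{Re}G$, set

$$
z=\begin{pmatrix}\sqrt S\\0\\0\end{pmatrix},\qquad
d=\begin{pmatrix}(\mu+i\operatorname{Im}G)/\sqrt S\\-i\operatorname{Im}F/(t\sqrt S)\\\sqrt{\sigma(\mu,G,F)}\end{pmatrix},\qquad
p=\frac{Tz+d}2,\quad q=\frac{Tz-d}2 .
$$

Pointwise we have $d^*d=2\operatorname{Re}F-(1-t^2)S$, and direct computation gives

$$
2z^*p=G+\mu,\qquad2q^*z=G-\mu,\qquad2q^*p=G-F .
$$

These three functions are analytic, and the last two vanish at the origin. Therefore $z_k=\zeta^kz$, $p_k=\zeta^kp$, and $q_k=\zeta^kq$ satisfy (3.2).

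For $1\le k\le n$ define

$$
\mathcal Q_k=\operatorname{span}(q_2,\dots,q_{k+1}),\qquad
\mathcal P_k=\mathcal Q_k+\operatorname{span}(z_2,\dots,z_k),
$$

and let $\mathcal P_0=\mathcal Q_0=\{0\}$. Let $\mathcal E_k=\mathcal P_k\ominus\mathcal P_{k-1}$ and $\mathcal W_k=\mathcal P_k\ominus\mathcal Q_k$, where $\ominus$ denotes the orthogonal complement. Take for $A$ the compression of $T$ to $\mathcal P_n$, written in orthonormal bases of the $\mathcal E_k$. Then $\kappa(A)\le K$. An empty block may be filled with a decoupled unknown that has unit diagonal entry and is never kept.

We have $\mathcal W_k\subseteq\mathcal P_k\ominus\mathcal Q_{k-1}=\mathcal W_{k-1}\oplus\mathcal E_k$, so Lemma 2.2 provides a nested dropping. By (3.2), for $k\ge2$ the vector $z_k$ lies in $\mathcal V_k$, and $Tz_k=p_k+q_k$ is orthogonal to $\mathcal W_{k-1}$. Hence $z_k\in\mathcal Z_k$. Since $\|z_k\|_A^2=\int S=\mu$, (3.8) follows from (2.4) with $x=\sum c_kz_k$. ∎

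**Theorem 3.6.** *For every $K>1$ there is a $c>0$ with the following property. For all sufficiently large $n$, there are an SPD matrix $A$, with $n$ diagonal blocks of order at most $4$ and $\kappa(A)\le K$, and a nested dropping such that*

$$
\lambda_{\max}(B^{-1}A)\ge c\,n^\alpha,\qquad\lambda_{\min}(B^{-1}A)\le c^{-1}n^{-\alpha/(1+\alpha)} .
$$

*Proof.* It suffices to attain each inequality separately and to take the blockwise direct sum. The constants $c,C$ below depend only on $K$.

We use the variable $s=(1-\zeta)/(1+\zeta)$. The origin corresponds to $s=1$, and $\zeta=e^{i\theta}$ corresponds to $s=iy$ with $|y|=\tan(|\theta|/2)$. For $0<\delta\le1$ let

$$
G_1=(s+\delta)^{-\alpha}.
$$

On the circle put $\beta=\arctan(|y|/\delta)$. By convexity of the tangent,

$$
\tau:=\frac{|\operatorname{Im}G_1|}{\operatorname{Re}G_1}=\tan(\alpha\beta)\le\frac{2\beta}\pi\,t . \tag{3.9}
$$

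Moreover, $\operatorname{Re}G_1\ge\delta^{-\alpha}/2$ for $|y|\le\delta$. Fix $\eta\in(0,1/3]$ so small that $\sigma>0$ whenever its three arguments are within $3\eta$ of $1$.

*Largest eigenvalue.* Take $\delta=1/n$ and $G=F=1+\eta G_1$, and let $\mu$ be their value at $s=1$. By superadditivity and (3.9),

$$
\sigma(\mu,G,F)\ge\sigma(\mu,1,1)+\eta(1+t^2)\Bigl(1-\frac{\tau^2}{t^2}\Bigr)\operatorname{Re}G_1\ge0 .
$$

Use (3.8) with all $c_k=1$. For $|\theta|\le1/n$ the integrand is at least $cn^{\alpha+2}$. Hence $x^TAx\ge cn^{\alpha+1}$, whereas $x^TBx\le2n$.

*Smallest eigenvalue.* Define $\delta$ by $\varepsilon:=\delta^{1+\alpha}/4=1/n$, and let

$$
G_2=\frac1{(s+\delta)^\alpha+\varepsilon/s}=\frac{G_1}\omega,\qquad\omega=1+\frac{\varepsilon G_1}s .
$$

The real part of the first denominator is at least $\delta^\alpha\cos(\alpha\pi/2)$. So $G_2$ is analytic and $|G_2|\le C\delta^{-\alpha}$.

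On the circle, $\operatorname{Re}(1/G_2)=\operatorname{Re}(1/G_1)$, and thus $\operatorname{Re}G_2=|\omega|^{-2}\operatorname{Re}G_1$. Substitution gives

$$
\sigma(0,G_2,G_1)=\Bigl(1+\frac{t^2}{|\omega|^2}\Bigr)\Bigl(1-\frac{\tau^2|\omega|^2}{t^2}\Bigr)\operatorname{Re}G_1 .
$$

We have $|\omega|\le1+\frac14\cot\beta$. Using (3.9) and $\beta\le\frac\pi2\sin\beta$, we get

$$
\frac{\tau|\omega|}t\le\frac{2\beta}\pi+\frac{\cos\beta}4 .
$$

The right-hand side is at most $1$, and it is at most $3/4$ when $|y|\le\delta$. Hence, almost everywhere,

$$
\sigma(0,G_2,G_1)\ge0,\qquad\text{and}\qquad\sigma(0,G_2,G_1)\ge\delta^{-\alpha}/5\quad\text{for }|y|\le\delta . \tag{3.10}
$$

Let $n$ be so large that $40\delta^\alpha/\eta\le\eta$, and set

$$
G_3=\frac s{s+\eta\delta}+\frac{40\delta^\alpha}\eta,\qquad G=\eta G_2+G_3,\qquad F=\eta G_1+f .
$$

Here $\mu$ is the value of $G$ at $s=1$, and the real constant $f$ is chosen so that $F$ has the same value there. Then $|\mu-1|\le2\eta$ and $|f-1|\le3\eta$. Superadditivity gives

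$$
\sigma(\mu,G,F)\ge\eta\,\sigma(0,G_2,G_1)+\sigma(\mu,G_3,f).
$$

For $|y|\ge\delta$ we have $|G_3-1|\le2\eta$, so both terms are nonnegative. For $|y|\le\delta$,

$$
\sigma(\mu,G_3,f)\ge-\frac{\mu^2+|G_3|^2}{\operatorname{Re}G_3}\ge-\frac{\eta\,\delta^{-\alpha}}5 ,
$$

which is compensated by (3.10). Lemma 3.5 therefore applies.

We claim that

$$
\operatorname{Re}G\le C\delta^\alpha(1+\theta^2/\varepsilon^2),\qquad|\theta|\le\pi . \tag{3.11}
$$

For $|y|\le\delta/16$ we have $|s(s+\delta)^\alpha|\le\varepsilon/2$, and so $|G_2|\le2|y|/\varepsilon$. Then

$$
\operatorname{Re}G_2=|G_2|^2\operatorname{Re}\bigl((s+\delta)^\alpha\bigr)\le8\delta^\alpha y^2/\varepsilon^2,\qquad
\operatorname{Re}G_3\le y^2/(\eta\delta)^2+C\delta^\alpha .
$$

This gives (3.11), because $\delta^{-2}\le\delta^\alpha/\varepsilon^2$. For $|y|\ge\delta/16$, (3.11) follows from $|G|\le C\delta^{-\alpha}$ and $\delta^\alpha\theta^2/\varepsilon^2\ge c\delta^{-\alpha}$.

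Now take $c_k=\min(k-1,n+1-k)$ for $2\le k\le n$, and $c_k=0$ otherwise. Then $\sum c_k^2\ge cn^3$. By Parseval's identity,

$$
\int\theta^2\Bigl|\sum c_k\zeta^k\Bigr|^2\le C\sum(c_k-c_{k-1})^2\le Cn .
$$

From (3.8), (3.11), and $\varepsilon=1/n$ we obtain $x^TAx/x^TBx\le C\delta^\alpha\le Cn^{-\alpha/(1+\alpha)}$. ∎

Theorems 3.3 and 3.6 establish (1.3). The next result shows that the power $(\log n)^{2r}$ in the bound on $\lambda_{\max}$ in Theorem 3.4 is also attained.

**Theorem 3.7.** *For all $K>1$, $r\ge1$, and $n\ge2$, there are an SPD matrix $A$, with $n$ diagonal blocks of order at most $r+1$ and $\kappa(A)\le K$, and a nested dropping with $\dim\mathcal W_k=r$ for $1\le k<n$, such that*

$$
\kappa(B^{-1}A)\ge\lambda_{\max}(B^{-1}A)\ge\frac{1-\rho}6\Bigl(\frac{\rho\ln n}{4\pi r}\Bigr)^{2r}. \tag{3.12}
$$

*Proof.* Let $e_{k,i}$, for $k\in\mathbb Z$ and $0\le i\le r$, be the standard basis of $\ell^2(\mathbb Z)\otimes\mathbb R^{r+1}$. Let $H_{jk}=1/(j-k)$ for $j\ne k$, with $H_{kk}=0$. By Hilbert's inequality, $\|H\|\le\pi$. Let $J$ be the skew-symmetric tridiagonal matrix with $J_{i,i+1}=1$. The operator

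$$
T=I+\varepsilon H\otimes J,\qquad\varepsilon=\rho/(2\pi),
$$

is symmetric, with spectrum in $[1-\rho,1+\rho]$.

Put $\tau=n^{1/r}$, $a_i=1-\tau^{-i}$, and $b_i=(1-a_i^2)^{1/2}$. Define the unit vectors

$$
w_{k,i}=b_i\sum_{m\ge0}a_i^me_{k-m,i}=a_iw_{k-1,i}+b_ie_{k,i},\qquad1\le i\le r .
$$

The first block consists of the vectors $w_{1,i}$. For $2\le k\le n$, block $k$ consists of the vectors $e_{k,i}$. This system is orthonormal, and we let $A$ be the compression of $T$ to its span. The spaces $\mathcal W_k=\operatorname{span}_i(w_{k,i})$ define a nested dropping.

The $A$-Gram matrix $\Gamma$ of $w_{k,1},\dots,w_{k,r}$ does not depend on $k$. It is tridiagonal with unit diagonal, and its off-diagonal entries are

$$
g_i=\frac{\varepsilon b_ib_{i+1}}{1-a_ia_{i+1}}\sum_{m\ge1}\frac{a_{i+1}^m-a_i^m}m=\frac{\varepsilon b_ib_{i+1}\ln\tau}{1-a_ia_{i+1}} .
$$

The $A$-inner product of $e_{k,0}$ and $w_{k-1,i}$ vanishes for $i>1$. For $i=1$ it equals $g_0=\varepsilon b_1a_1^{-1}\ln\tau$. Since $b_i^2\ge\tau^{-i}$ and $1-a_ia_{i+1}\le2\tau^{-i}$, each of $g_0,\dots,g_{r-1}$ is at least $\varepsilon\ln\tau/(2\sqrt\tau)$.

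Let $\beta=\Gamma^{-1}(g_0,0,\dots,0)^T$. For $k\ge2$, the vector

$$
z_k=e_{k,0}-\sum_i\beta_iw_{k-1,i}
$$

lies in $\mathcal Z_k$, and $\|z_k\|_A\le\|e_{k,0}\|_A=1$. By Cramer's rule and $\det\Gamma\le1$,

$$
|\beta_r|\ge g_0g_1\cdots g_{r-1}\ge n^{-1/2}\Bigl(\frac{\rho\ln n}{4\pi r}\Bigr)^r .
$$

Take $x=\sum_{k=2}^nz_k$, so that $x^TBx\le n-1$. Keeping only its components with $i=r$ gives

$$
x^TAx\ge(1-\rho)\beta_r^2\sum_{j,k=1}^{n-1}a_r^{|j-k|}\ge(1-\rho)\beta_r^2\,(n-1)^2/e ,
$$

because $a_r=1-1/n$. Since $(n-1)/(en)\ge1/6$, (3.12) follows. ∎

For $r$ close to $\rho\ln n/(4\pi e)$, the right-hand side of (3.12) is a positive power of $n$. Logarithmic ranks are thus enough for a polynomial loss. We also obtain the exact condition under which there is no loss.

**Corollary 3.8.** *Let $K_n\in(1,2]$. Consider all nested factorizations with $n$ blocks that admit a compatible $M$ with $\kappa(M^{-1}A)\le K_n$. Their condition numbers $\kappa(B^{-1}A)$ are bounded uniformly in $n$ if and only if $(K_n-1)\ln n$ is bounded.*

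*Proof.* Sufficiency follows from Theorem 3.3 and $\alpha\le\rho$. Necessity follows from (3.12) with $r=1$. ∎

### 3.5. Truncated SVD

In the examples above the kept subspaces were prescribed. The same losses occur when they are chosen by the truncated SVD, with any relative threshold. The matrices that show this depend on the threshold and are badly scaled, so the comparison is now with diagonal preconditioning.

**Proposition 3.9.** *Let $B$ be obtained from $A$ by a nested dropping, and let $0<\mathrm{tol}<1$ and $\varepsilon>0$. There are an SPD matrix $\widehat A$ with the same number of blocks and a positive diagonal matrix $D$ such that:*

(a) *$\kappa(D^{-1}\widehat AD^{-1})\le\kappa(A)+\varepsilon$.*

(b) *Algorithm 2.1 applied to $\widehat A$, with the SVD of $R_{1:k,k+1:n}$ truncated at relative threshold $\mathrm{tol}$, keeps rank $\dim\mathcal W_k+1$ at step $k$. It produces a preconditioner $\widehat B$ with $\kappa(\widehat B^{-1}\widehat A)\ge\kappa(B^{-1}A)-\varepsilon$.*

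*Proof.* Scale $A$ so that $1$ lies between its extreme eigenvalues. Append to each block a decoupled unknown with unit diagonal entry, kept at that step only. This adds only eigenvalues $1$ to $B^{-1}A$, and it makes every $\mathcal W_k$ with $1\le k<n$ nonzero. Let $W_k$ be an $A$-orthonormal basis of this enlarged space.

Extend the inner product to $A\oplus I$ by adjoining new orthonormal vectors. Group them into matrices $F_k$, with as many columns as $W_k$. Add the columns of $\Lambda^{n-k}(F_k+\eta W_k)$ to the basis of block $k+1$, and let $\widehat A$ be the Gram matrix of the resulting basis. Let $D$ contain the factors $\Lambda^{n-k}$, with ones elsewhere. Then (a) holds for small $\eta>0$, which we fix.

The spans of the blocks do not depend on $\Lambda$. If the spaces $\mathcal W_k$ are kept, then $\mathcal V_k$ and $\mathcal Z_k$ gain only the orthogonal summand $\operatorname{range}F_{k-1}$. The preconditioned spectrum again gains only eigenvalues $1$.

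It remains to show that the spaces kept by the SVD tend to $\mathcal W_k$ as $\Lambda\to\infty$. Assume this for step $k-1$, and divide the off-diagonal part (2.3) by $\eta\Lambda^{n-k}$. Since $F_k$ is orthogonal to the first $k$ blocks, the columns added to block $k+1$ become $\widehat U\widehat W^T(A\oplus I)W_k$. All other columns tend to zero.

The range of $\widehat W$ tends to a space containing $\mathcal W_k$. Hence $\dim\mathcal W_k$ singular values tend to $1$, the others tend to $0$, and the kept space tends to $\mathcal W_k$. The projectors onto the $\mathcal Z_k$ depend continuously on the kept spaces, which proves (b). ∎

### 3.6. Dropping that is not nested

Counterexample 3.1 of [11] refills a row that had been dropped, and so it violates (2.1). Repeating such an operation has much stronger effects.

**Counterexample 3.10.** Let $0<\rho<1$ and $A=\operatorname{tridiag}(-\rho/2,\,1,\,-\rho/2)$, with scalar blocks, so that $\kappa(A)\le K$. Put $m=\lceil64/\rho^2\rceil$. Use the rank-one projectors $\Pi_k=v_kv_k^T$, where $v_k=e_k$ for $k\le m$ and

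$$
v_k=\frac1{\sqrt2}\Bigl(e_k+\frac1{\sqrt m}\sum_{i=1}^me_{k-i}\Bigr),\qquad k>m .
$$

Before line 3 of step $k$, the only nonzero entry of the off-diagonal part is $R_{k,k+1}=-\rho/(2R_{k,k})$. Choosing positive pivots, we find by induction that $1/2\le R_{k,k}^2\le1$ and that all off-diagonal entries of $R$ are nonpositive.

The solution of $R^Ty=\mathbf 1$, with $\mathbf 1$ the vector of ones, therefore satisfies $y_k\ge1$. For $k>m$ it also satisfies

$$
y_{k+1}\ge\frac\rho{4\sqrt m}\sum_{i=1}^my_{k-i}\ge2\min_{1\le i\le m}y_{k-i}.
$$

Hence $y_n\ge2^{\lfloor(n-1)/(m+1)\rfloor}$. On the other hand,

$$
y^Ty=\mathbf 1^TB^{-1}\mathbf 1\le\lambda_{\max}(B^{-1}A)\,\frac n{1-\rho},
$$

and $\lambda_{\min}(B^{-1}A)\le1$ because $B_{1,1}=A_{1,1}$. Thus

$$
\kappa(B^{-1}A)\ge\frac{1-\rho}n\,4^{\lfloor(n-1)/(m+1)\rfloor}.
$$

Orthogonality alone therefore permits an exponential loss, however close $\kappa(A)$ is to $1$.

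## 4. Two-level correction

The loss in (1.3) cannot be removed using only the factor and the projectors. By (2.1), the final block $R_{1:k,k+1:n}$ has its range in that of $\Pi_k$. Algorithm 2.1 applied to $B$, with the same projectors, therefore drops nothing and returns the same $R$. Any preconditioner $C$ built from these data is thus the same for $A$ and for $B$, and

$$
\max\{\kappa(C^{-1}A),\,\kappa(C^{-1}B)\}\ge\kappa(B^{-1}A)^{1/2}.
$$

Yet both matrices admit a compatible preconditioner with condition number at most $K$.

The loss does disappear if $A$ is read again. Choose cuts $k_1<\dots<k_J$, which divide the blocks into consecutive groups. Let the columns of $C$ span the coarse space

$$
\mathcal C=\mathcal W_{k_1}+\dots+\mathcal W_{k_J}.
$$

Define

$$
S=A-AC(C^TAC)^{\dagger}C^TA,\qquad B_c=(A-S)+\operatorname{blockdiag}(S), \tag{4.1}
$$

where $\dagger$ denotes the pseudoinverse and the diagonal blocks correspond to the groups.

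The form (4.1) is known in Gaussian process regression as the partially independent conditional approximation [12], and it is related to balancing [10]. The point here is that the kept subspaces supply a coarse space for which it is quasi-optimal.

**Theorem 4.1.** *Under the assumptions of Theorem 3.3, and for any choice of cuts,*

$$
K^{-1}A\preceq B_c\preceq KA,\qquad\text{and hence}\qquad\kappa(B_c^{-1}A)\le K^2 .
$$

*Suppose in addition that $\dim\mathcal W_k\le r$, that all blocks have order between $r$ and $2r$, and that every $\lceil\sqrt n\rceil$th cut is used. Given the coefficients that express a basis of each $\mathcal W_k$ in terms of the previous basis and $E_k$, the preconditioner $B_c$ can be set up in $O(rN^2)$ operations. Its storage and the cost of applying $B_c^{-1}$ are $O(r^{1/2}N^{3/2})$.*

*Proof.* Let $S_M$ be defined like $S$, with $M$ in place of $A$. Since $x^TSx=\min_{y\in\mathcal C}\|x-y\|_A^2$, we have

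$$
(1-\rho)S_M\preceq S\preceq(1+\rho)S_M . \tag{4.2}
$$

We claim that $S_M$ is block diagonal with respect to the groups. Let $k$ be one of the cuts. Then $\mathcal W_k\subseteq\mathcal C$, and every other $\mathcal W_{k_j}$ lies in $\mathcal P_k$ or in $\mathcal F_k$. Thus $\mathcal C$ splits along (3.1):

$$
\mathcal C=(\mathcal C\cap\mathcal Q_k)\oplus\mathcal W_k\oplus(\mathcal C\cap\mathcal P_k^\perp).
$$

The $M$-orthogonal projector onto $\mathcal C^\perp$ therefore maps $\mathcal P_k$ into $\mathcal Q_k$ and $\mathcal F_k$ into $\mathcal P_k^\perp$. These two spaces are orthogonal. Hence $x^TS_My=0$ for $x\in\mathcal P_k$ and $y\in\mathcal F_k$, which proves the claim.

It follows that $D=\operatorname{blockdiag}(S)$ also satisfies the bounds (4.2), so $K^{-1}S\preceq D\preceq KS$. Adding the positive semidefinite matrix $A-S$ gives the first statement.

Regarding the cost, each basis of $\mathcal W_k$ and its product with $A$ follow from the previous ones in $O(Nr^2)$ operations. This gives $C$ and $AC$ in $O(rN^2)$ operations. Both the number of columns of $C$ and the group sizes are $O(s)$, where $s=\sqrt{rN}$. The matrix $D$, and a factorization $A-S=LL^T$ with $O(s)$ columns, then cost $O(Ns^2)=O(rN^2)$.

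Since $B_c$ is nonsingular, $D$ has nullity $O(s)$. Let $V$ be an orthonormal basis of its null space, computed blockwise. Then

$$
B_c=(D+VV^T)+LL^T-VV^T
$$

is a modification of rank $O(s)$ of a nonsingular block-diagonal matrix. The Woodbury formula applies its inverse in $O(Ns)$ operations, after a setup of $O(Ns^2)$. ∎

The setup cost has the same order as that of the dense factorizations considered in [11]. For dense $A$ and $r\ll N$, one application is cheaper than a product with $A$. The price is storage, which grows from $O(rN)$ to $O(r^{1/2}N^{3/2})$.

## 5. Concluding remarks

We have determined how much incomplete Cholesky factorization with nested orthogonal dropping can lose against the best preconditioner on the subspaces it keeps. For fixed $K$ the worst case has exact order $n^{\alpha+\alpha/(1+\alpha)}$, and it is polylogarithmic for fixed rank. No assumption on thresholds is needed. Taking $M=I$ settles the order of the deterioration first observed in [11], and Counterexample 3.10 shows that nestedness is what prevents it from being exponential. The two-level correction removes the dependence on $n$ altogether.

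Some questions remain. The constant $K$ refers to the subspaces actually kept, and our results do not say that a particular truncation rule chooses them well. For fixed rank, we have found the exact power of $\log n$ for the largest eigenvalue but not for the smallest. Finally, the constants have not been optimized, and the practical value of the correction has yet to be tested numerically.
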